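# Optimal Key Length for Multi-bit Generative Watermarking Under Key Reuse and Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-bit generative watermarking when one key serves $n$ texts, each text may be edited, and the $n$ texts together must be distributed exactly as unwatermarked ones. For memoryless models and edits, with $n$ exponential in the text length, we determine the minimum key length to first order by a single-letter formula. For instance, if tokens are erased with probability $p$, reliably embedding one of $T$ messages at worst-case false-alarm level $\alpha$ takes $(\log(T/\alpha)+p\log n)/(1-p)$ nats of key per text. The same formula gives the minimum memory of a detector that records the texts instead of watermarking them. A multi-letter form holds for finite-context language models when $T/\alpha$ grows exponentially. The converse rests on a new structure theorem: a distribution with dual total correlation $\Delta$ has a constant fraction of its mass in a set that is not much larger than its support and can be described with about $e^{\Delta}$ bits.

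## 1 Introduction

A generative watermark correlates the output of a large language model with a secret key, so that the key holder can later recognize the text and read a message from it. Some schemes bias the token distribution [2]. Distortionless schemes preserve the distribution of one response [3]. Undetectable schemes preserve the joint distribution of many responses, against computationally bounded observers [4], [5].

The information-theoretic limits have mainly been studied for one text per key. He et al. [6], [7] formulated multi-bit watermarking under a worst-case false-alarm constraint. Huang, Tian, and Narayanan [1] proved that the optimal miss-detection probability in this setting is $1-\sum_x\min(\alpha/T,P_X(x))$. They named the size of the key set and the absence of robustness to edits as limitations. Single-text capacities appear in [8], [9]. The tradeoff between payload and key rate for a single text was studied by Guo et al. [10] and by Jeon, Lee, and Lim [11].

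A deployed key, however, marks a very large number of texts, and the decoder is not told which of them it has received. We ask how long such a key must be if the watermark has to survive edits and the whole collection has to remain distortionless. We answer this to first order when the number of texts is exponential in their length. The optimal scheme hides a decodable index of $\log n$ nats in every text. The main work is to show that no scheme does better, even though the decoder is never asked for such an index.

This converse does not follow from Fano's inequality, which sees only the message and gives a bound per text that does not depend on $n$. In identification systems with compressed storage [12], [13], the decoder must name the enrolled item, and so Fano's inequality suffices there. We instead show that if the key is too short, the set of texts accepted by the decoder can be described, up to a negligible remainder, with $o(n)$ bits. A small set with such a description cannot contain many of $n$ independent texts.

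The description comes from a theorem on the dual total correlation of Han [14]. Austin [15] proved that a distribution on strings of length $L$ with dual total correlation $o(L)$ is a low-information mixture of near-product distributions. He also noted that this conclusion can fail when the dual total correlation is of order $L$, which is the regime we need. We show that in this regime it still bounds the description length, with the sharp exponent.

Section 2 describes the system, and Section 3 states the main theorem. Section 4 gives the structure theorem. Sections 5 and 6 give the converse and the construction. Section 7 discusses consequences and models with memory, and Section 8 concludes.

*Notation:* We write $[a:b]=\{a,\dots,b\}$, and logarithms are natural. For a string $y$ of length $L$, $y_I$ is its restriction to $I\subseteq[1:L]$, and $y_{-i}$ omits position $i$. The norm $\|\cdot\|$ is Euclidean. Asymptotic statements refer to $L\to\infty$.

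## 2 System Description

### 2.1 Encoder, Edit Channel, and Decoder

A text consists of $L$ tokens from a finite vocabulary $\mathcal X$. Until Section 7.2, unwatermarked texts have the product law $P^L$. Edits pass each token independently through a channel $W$ with finite output alphabet $\mathcal Y$. Let $Q=PW$ and $q=|\mathcal Y|\ge2$. Without loss of generality, $P$ and $Q$ have full support.

We assume that some output $y_0$ has $W(y_0|x)>0$ for all $x$, as is the case for random erasures and substitutions. This assumption is used only in Appendix E.

**Definition 1.** The key $Z$ is a random variable on a finite set $\mathcal Z$, drawn once and independently of the messages. For $t\in[1:n]$, an *encoder* produces a text $\mathbf X_t\in\mathcal X^L$ from $Z$, the messages $m_1,\dots,m_t\in[1:T]$, and private randomness. It may keep state between texts.

**Definition 2.** An encoder is *distortionless* if, for every message sequence, $\mathbf X_1,\dots,\mathbf X_n$ are independent with law $P^L$.

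**Definition 3.** A *decoder* is a map $\gamma:\mathcal Y^L\times\mathcal Z\to[0:T]$, where $0$ means that no watermark is found. It receives the edited version $\mathbf Y_t$ of one text and is not told $t$.

### 2.2 Decoding Errors

The worst-case false-alarm probability and the miss-detection probability are

$$
\beta_0^*=\max_{y\in\mathcal Y^L}\Pr\{\gamma(y,Z)\ne0\},\qquad
\bar\beta=\max_{m_1,\dots,m_n}\frac1n\sum_{t=1}^n\Pr\{\gamma(\mathbf Y_t,Z)\ne m_t\}.
$$

For $n=1$ and no edits, these are the criteria of [1].

## 3 Main Theorem

Fix $\beta\in(0,1)$. Let $\kappa^*_L$ be the minimum of $(nL)^{-1}\log|\mathcal Z|$ over distortionless schemes with $\beta_0^*\le\alpha$ and $\bar\beta\le\beta$. The parameters $n$, $T$ and $\alpha\in(0,1]$ depend on $L$, with

$$
\frac1L\log n\to r>0,\qquad \frac1L\log\frac T\alpha\to b\ge0,\qquad \frac\alpha T\to0. \tag{1}
$$

The case $b=0$ includes zero-bit watermarking with a slowly vanishing false-alarm level. For a single token $X\sim P$ and its edited version $Y$, define

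$$
\Phi(t)=\min\{\,I(U;X|Y)\;:\;U-X-Y\text{ is a Markov chain},\ I(U;Y)\ge t\,\},
$$

with $\Phi(t)=\infty$ for $t>I(X;Y)$. This function is familiar from common randomness generation [16]. It is nondecreasing and convex. By the support lemma [17], $U$ needs at most $|\mathcal X|+1$ values, so $\Phi$ is lower semicontinuous jointly in $t$ and $W$.

**Theorem 1.** *Assume (1). If $b+r<I(X;Y)$, then*

$$
\lim_{L\to\infty}\kappa_L^*=(1-\beta)\,\big[\,b+\Phi(b+r)\,\big]. \tag{2}
$$

*If $b+r>I(X;Y)$, no scheme exists for large $L$, whatever the key length.*

At $r=0$ and $\beta\to0$, the expression (2) is the single-text rate–key tradeoff of [11] without context. Using $n$ independent single-text keys, each at false-alarm level $\alpha/n$, costs $b+r+\Phi(b+r)$ in place of $b+\Phi(b+r)$. Thus exactly $\log n$ nats per watermarked text can be saved, to first order.

If each token is erased with probability $p$, then $I(U;Y)=(1-p)I(U;X)$, and so $\Phi(t)=tp/(1-p)$. The optimal key length per text is then

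$$
(1-\beta)\,\frac{\log(T/\alpha)+p\log n}{1-p}+o(L).
$$

To state the converse, let $J$ be uniform on $[1:n]$ and independent of everything else. Since the texts are independent, any random variable $V$ jointly distributed with them satisfies

$$
I(V;\mathbf X_J)\le\frac1n\sum_{t=1}^nI(V;\mathbf X_t)\le\frac{H(V)}n. \tag{3}
$$

Also $I(Z;\mathbf X_J)\le L\log|\mathcal X|$. Hence the following two theorems imply Theorem 1.

**Theorem 2 (Converse Bound).** *Assume (1), and let $0<K<b+\Phi(b+r)$. For every distortionless scheme with $\beta_0^*\le\alpha$ there is a message $m$ such that, when all texts carry $m$,*

$$
\Pr\{\gamma(\mathbf Y_J,Z)=m\}\le\frac{I(Z;\mathbf X_J)}{KL}+o(1).
$$

**Theorem 3 (Achievability).** *Assume (1) and $b+r<I(X;Y)$. Then $\limsup_L\kappa_L^*\le(1-\beta)[b+\Phi(b+r)]$.*

## 4 Distribution Representation via Containers

### 4.1 The Container Theorem

This section does not involve watermarking. Here $Y$ denotes a string with an arbitrary law $\nu$ on $\mathcal Y^L$.

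**Definition 4 (Dual Total Correlation).** $\mathrm{DTC}(\nu)=H(Y)-\sum_{i=1}^LH(Y_i|Y_{-i})$.

**Theorem 4 (Containers).** *Fix $\mathcal Y$ and $\eta\in(0,1)$. For all large $L$ and every $\Delta\ge\eta L$, there is a family $\mathcal C$ of subsets of $\mathcal Y^L$ with*

$$
\log|\mathcal C|\le e^{\Delta+\eta L}
$$

*and the following property. For every distribution $\nu$ and every set $S\subseteq\mathcal Y^L$, some $C\in\mathcal C$ satisfies*

$$
|C|\le e^{\eta L}|S|,\qquad \nu(C)\ge\nu(S)-\frac{\mathrm{DTC}(\nu)}{\Delta}-\eta .
$$

The name follows the container method of combinatorics [18]. The exponent is sharp. The uniform distribution on $N$ random strings has dual total correlation at most $\log N$. By Hoeffding's inequality, in a fixed family of $e^{o(N)}$ sets of vanishing density, every set contains only $o(N)$ of these strings with high probability.

The container is grown from a list of about $e^{\Delta}$ strings by freeing one block of positions at a time. Each step adds many unwanted strings, and we remove them using an approximate code length. The point is that this code length has only about $e^{\Delta}$ degrees of freedom on the current set. A similar alternation of extension and error reduction is used for ground states in [19].

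### 4.2 Averages over Random Erasures

Let $B\subseteq[1:L]$ contain each position independently with probability $\sigma$.

**Definition 5 (Fibers and Smooth Functions).** Fix $R\subseteq\mathcal Y^L$, $I\subseteq[1:L]$ and $\tau\in\mathbb R$. A *$B$-fiber* is a maximal subset of $R$ whose members agree outside $B\cap I$. It is *large* if it has at least $e^{\sigma\tau}$ members, and *small* otherwise. A function $h:R\to\mathbb R$ is *smooth* if $h=\mathbb E_B\,g_B$, where each $g_B:R\to[-1,1]$ is constant on every $B$-fiber and zero on the small ones.

**Lemma 1.** *For every $\eta>0$ there is $\varepsilon\in(0,\eta/4]$, depending only on $\eta$ and $q$, such that the following holds for each fixed $\sigma\in(0,1)$ and all large $L$. For all $R$, $I$ and $\tau$ there is a set $\mathcal N\subseteq\mathbb R^R$ with*

$$
\log|\mathcal N|\le e^{\eta L}\big(1+|R|e^{-\tau}\big)
$$

*such that every smooth $h$ has some $\hat h\in\mathcal N$ with $\|h-\hat h\|^2\le e^{-4\varepsilon\sigma L}|R|$.*

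The proof is in Appendix A. It is essential that $\varepsilon$ does not depend on $\sigma$.

### 4.3 Decomposition of $\nu$

Assume for now that, for a constant $c$,

$$
-\log\nu(y_i|y_I)\le c\qquad\text{for all }y,\ I\text{ and }i\notin I. \tag{4}
$$

Write $\imath_I(y)=-\log\nu(y_I|y_{I^c})$, and define

$$
\ell_B(y)=-\log\nu(y_{B^c})-\sum_{i\in B}\log\nu(y_i|y_{B^c})\in[0,cL],\qquad \Lambda(y)=\mathbb E_B\,\ell_B(y).
$$

Each $e^{-\ell_B}$ is a probability distribution, so Jensen's inequality gives

$$
\sum_ye^{-\Lambda(y)}\le1. \tag{5}
$$

Take $\varepsilon$ from Lemma 1, and put $s=\varepsilon\sigma L$, $\lambda=L^{3/4}$ and $\xi=\varepsilon\sigma/(4c)$. Split $[1:L]$ into $k=\lceil2\log q/(\varepsilon\sigma)\rceil$ nearly equal blocks $I_1,\dots,I_k$. Then $q^{|I_j|}\le e^s$ for large $L$. Let $I_{\le j}=I_1\cup\dots\cup I_j$.

**Proposition 1 (Decomposition).** *Let $\nu$ satisfy (4), and let $S\subseteq\mathcal Y^L$ and $\Delta\ge\eta L$. One can choose $\sigma$ from a finite set depending only on $\eta$ and $q$ so that the following holds. There are at most $(cL+1)^{k+1}$ disjoint sets, called cells, of total mass at least $\nu(S)-\mathrm{DTC}(\nu)/\Delta-\eta-o(1)$. Each cell has integers $H_0,\tau_1,\dots,\tau_k\in[0,cL]$ with*

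$$
e^{H_0}\le L|S|,\qquad H_0-\sum_j\tau_j\le\Delta+k, \tag{6}
$$

*such that for every $y$ in the cell and every $j$:*

1. *$\nu(y)\le e^{-H_0}$ and $\Lambda(y)\le H_0+s+1$;*
2. *$\imath_{I_j}(y)\ge\tau_j-\lambda$;*
3. *$\imath_{B\cap I_{\le j}}(y)\ge\sigma(\tau_1+\dots+\tau_j)-\lambda$ with probability at least $1-\xi$ over $B$.*

*The $o(1)$ term is uniform in $\nu$, $S$ and $\Delta$.*

The proof is in Appendix B.

### 4.4 Construction of the Container

The following procedure has no access to $\nu$. Its input consists of the parameters, a list of strings, and the indices of the net elements that it reads.

> **Algorithm 1: Extend and Filter**
>
> **Input:** $\sigma,H_0,\tau_1,\dots,\tau_k$ and a list $R_0\subseteq\mathcal Y^L$.
>
> **For** $j=1,\dots,k$:
> 1. Let $R_j^+$ be the set of strings that agree outside $I_j$ with a member of $R_{j-1}$.
> 2. Take the net $\mathcal N$ of Lemma 1 for $R=R_j^+$, $I=I_{\le j}$ and $\tau=\tau_1+\dots+\tau_j-2\lambda/\sigma$. Read elements $\hat h_0$ and $\hat h_{i,a}$ of $\mathcal N$, for $i\in[1:L]$ and $a\in\mathcal Y$.
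> 3. Set $\hat\Lambda(y)=cL\Pr_B\{\text{the fiber of }y\text{ is small}\}+cL\,\hat h_0(y)+c\sum_i\hat h_{i,y_i}(y)$.
> 4. Set $R_j=\{y\in R_j^+:\hat\Lambda(y)\le H_0+2s-1\}$.
>
> **Output:** $R_k$.

**Proposition 2.** *For large $L$ and every cell $G$, some input of at most $e^{\Delta+2\eta L}$ bits makes Algorithm 1 return a set with $|R_k|\le2Le^{H_0+2s}$ and $\nu(G\setminus R_k)\le e^{-\lambda/3}$.*

The proof is in Appendix C.

*Proof of Theorem 4.* It suffices to obtain the three bounds with $3\eta$ in place of $\eta$.

First let $\nu$ satisfy (4). Take $C$ to be the union of the sets $R_k$ over the polynomially many cells. Its mass is at least $\nu(S)-\mathrm{DTC}(\nu)/\Delta-\eta-o(1)$. By (6) and $2s\le\eta L/2$, we have $|C|\le e^{\eta L}|S|$. The number of possible inputs, and hence of possible sets $C$, is at most $\exp(e^{\Delta+3\eta L})$.

For general $\nu$, choose $\theta>0$ so that a Hamming ball of radius $2\theta L$ has at most $e^{\eta L}$ points. Replace each letter independently, with probability $\theta$, by a uniform letter. The new law satisfies (4) with $c=\log(q/\theta)$. Its dual total correlation is no larger. This follows by applying data processing, one coordinate at a time, to the identity

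$$
\mathrm{DTC}(Y)=\mathrm{DTC}(Y_{-1})+\sum_{i\ne1}I\big(Y_1;Y_i\,\big|\,Y_{[1:L]\setminus\{1,i\}}\big).
$$

Apply the first case to the new law and the $2\theta L$-neighborhood of $S$, and take the $2\theta L$-neighborhood of the resulting set. This costs a factor $e^{2\eta L}$ in size and $o(1)$ in mass. ∎

## 5 Converse: A Covering Approach

Call $x\in\mathcal X^L$ *typical* if its type is within $L^{-1/3}$ of $P$ in every entry. The next proposition covers the texts whose edited versions may fall in a small set $S$. It uses one set with a short description and one set of very small probability.

**Proposition 3 (Covering).** *Let $b,r>0$ and $0<K<b+\Phi(b+r)$. There is $\delta>0$ such that, for large $L$, there is a family $\mathcal O$ of subsets of $\mathcal X^L$ with the following properties:*

1. *$\log|\mathcal O|\le e^{(r-\delta)L}$, and $P^L(O)\le e^{-bL/4}$ for all $O\in\mathcal O$;*
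2. *for every $S$ with $Q^L(S)\le e^{-bL}$, there are $O\in\mathcal O$ and a set $A$ with $P^L(A)\le e^{-KL}$ such that*

$$
\{x\text{ typical}:W^L(S|x)\ge1/L\}\subseteq O\cup A.
$$

The proof, in Appendix D, applies Theorem 4 repeatedly.

*Proof of Theorem 2.* The false-alarm constraint gives $\sum_{m\ge1}\mathbb E\,Q^L\{y:\gamma(y,Z)=m\}\le\alpha$. Choose $m$ so that $S_z=\{y:\gamma(y,z)=m\}$ satisfies

$$
\mathbb E\,Q^L(S_Z)\le\alpha/T. \tag{7}
$$

When all texts carry $m$, the success probability is $\mathbb E\,W^L(S_Z|\mathbf X_J)$.

Suppose $b>0$. By lower semicontinuity, there is $b'\in(0,b)$ with $K<b'+\Phi(b'+r)$. By (7) and Markov's inequality, $Q^L(S_Z)\le e^{-b'L}$ with probability $1-o(1)$. Replace $S_z$ by the empty set for the remaining keys. Proposition 3 gives sets $O_z$ and $A_z$, and

$$
\mathbb E\,W^L(S_Z|\mathbf X_J)\le\Pr\{\mathbf X_J\in O_Z\}+\Pr\{\mathbf X_J\in A_Z\}+o(1).
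$$

By (3), $I(O_Z;\mathbf X_J)\le e^{(r-\delta)L}/n=o(1)$. Since $P^L(O_z)=o(1)$, Pinsker's inequality shows that the first term is $o(1)$.

The event in the second term would have probability at most $e^{-KL}$ if $Z$ and $\mathbf X_J$ were independent. Data processing therefore bounds that term by $(I(Z;\mathbf X_J)+\log2)/(KL)$. Thus

$$
\mathbb E\,W^L(S_Z|\mathbf X_J)\le\frac{I(Z;\mathbf X_J)}{KL}+o(1). \tag{8}
$$

The derivation of (8) applies to any sets $S_z$ with $Q^L(S_z)\le e^{-b'L}$. Appendix E uses this to treat $b=0$. ∎

## 6 Construction: A Hidden-Index Approach

We now prove Theorem 3. The key has one short entry per text. The encoder uses the entries in a private random order, and this order supplies about $\log n$ nats of the randomness that each text needs. The other ingredients, soft covering followed by an exact correction, are standard; see [11].

### 6.1 Encoder and Decoder

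Fix a small $\delta\in(0,\beta)$. Choose $U$ with

$$
I(U;Y)=b+r+2\delta,\qquad I(U;X|Y)\le\Phi(b+r+2\delta).
$$

Equality in the first condition can be arranged by erasing $U$ with a suitable probability. For length-$L$ strings, let $\imath(\cdot\,;\cdot)$ denote the information density. With probability $1-o(1)$,

$$
\imath(\mathbf U;\mathbf Y)>(b+r+\delta)L,\qquad \imath(\mathbf U;\mathbf X)\le(I(U;X)+\delta)L. \tag{9}
$$

Set

$$
n'=\lceil(1-\beta+\delta)n\rceil,\qquad N=n'+\lceil n/L\rceil,\qquad F=\big\lceil e^{(I(U;X)-r+2\delta)L}\big\rceil .
$$

Then $F\ge2T$ for large $L$. Draw a public codebook $u(j,v)$, for $j\in[1:N]$ and $v\in\mathbb Z_F$, independently from the law of $\mathbf U$. The key $Z$ is uniform on $\mathbb Z_F^N$. The first $n'$ texts are produced by Algorithm 2, and the others are left unwatermarked.

> **Algorithm 2: Hidden-Index Encoder**
>
> **State:** the set $\mathcal J\subseteq[1:N]$ of unused indices. **Input:** a message $m$.
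> 1. Let $\hat P$ be the average of $P_{\mathbf X|\mathbf U}(\cdot|u(j,v))$ over $j\in\mathcal J$ and $v\in\mathbb Z_F$.
> 2. Draw $j$ uniformly from $\mathcal J$ and remove it. Draw $x\sim P_{\mathbf X|\mathbf U}(\cdot|u(j,Z_j+m))$.
> 3. Output $x$ with probability $\min\{1,P^L(x)/\hat P(x)\}$. Otherwise output a sample from the normalized positive part of $P^L-\hat P$.

Call $(j,v)$ *active* if $v-Z_j\in[1:T]$. Say that it *matches* $y$ if $\imath(u(j,v);y)>(b+r+\delta)L$. If exactly one active pair matches, the decoder outputs $v-Z_j$. Otherwise it outputs $0$.

### 6.2 Proof of Theorem 3

**Distortionless property.** Condition on the earlier texts, indices and used key entries. The unused entries are still uniform, so the proposal $x$ has law $\hat P$. After step 3 the output has law exactly $P^L$. Hence the texts are independent with law $P^L$, for every codebook.

**False alarm.** A random codeword matches a fixed $y$ with probability at most $e^{-(b+r+\delta)L}$, by Markov's inequality. Put $\mu_0=NFe^{-(b+r+\delta)L}$, which is at least $e^{3\delta L-o(L)}$. By Chernoff's bound, with probability at least $1-q^Le^{-\mu_0/3}$ no $y$ has more than $2\mu_0$ matches. Each pair is active with probability $T/F$. For such a codebook and large $L$,

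$$
\beta_0^*\le2NTe^{-(b+r+\delta)L}\le\alpha.
$$

**Miss detection.** One of the first $n'$ texts is missed only in the following three cases.

- *The proposal is rejected.* This has probability equal to the total variation distance between $\hat P$ and $P^L$. The soft-covering lemma [20] bounds the mean of this distance, for $M$ independent codewords and any $a$, by $\Pr\{\imath(\mathbf U;\mathbf X)>a\}+\frac12\sqrt{e^a/M}$. Here $M\ge nF/L$, so the mean is $o(1)$ by (9).
- *The selected pair $(j,v)$ does not match the edited proposal.* This has probability $o(1)$ by (9).
- *Another active pair matches.* Count the active pairs in the other rows and all pairs $(j,v+d)$ with $0<|d|<T$. The mean probability is at most $(N+2)Te^{-(b+r+\delta)L}=o(1)$.

The resulting bound, averaged over the texts, depends on the codebook but not on the messages. Hence one codebook gives both $\beta_0^*\le\alpha$ and $\bar\beta\le\beta-\delta+o(1)$.

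**Key length.** Since $I(U;X)=I(U;Y)+I(U;X|Y)$,

$$
\frac{N\log F}{nL}\le(1-\beta+\delta)\big[b+\Phi(b+r+2\delta)+4\delta\big]+o(1).
$$

The convex function $\Phi$ is continuous at $b+r\in(0,I(X;Y))$. Letting $\delta\to0$ completes the proof. ∎

## 7 Discussion of the Results

### 7.1 Retrieval and Per-Key Distortion

A provider can also detect its outputs by recording them [21]. For $T=1$, the proof of Theorem 2 never uses that $Z$ is drawn before the texts, so $Z$ may be any randomized summary of them. Conversely, sampling the key of Section 6 from its conditional law given the texts produces such a summary.

Thus (2) is also the minimum memory, per token, of an edit-tolerant membership test for $n$ random texts. This is an average-case form of the distance-sensitive filters of [22]. To first order, seeing the texts first saves nothing over fixing a key in advance.

Theorem 2 also constrains keys of unlimited length, such as ideal random functions. The quantity $I(Z;\mathbf X_J)$ is the mean Kullback–Leibler divergence from the model of a randomly chosen output under a fixed key. By Theorem 2 and (3), its optimal value per token, in the worst case over message sequences, is again (2).

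The converse remains valid if the joint law of the $n$ texts is only within $o(1)$ of the product law in total variation. To see this, couple them with exactly independent texts. This changes the success probability by $o(1)$ and $I(Z;\mathbf X_J)$ by $o(L)$.

### 7.2 Models with Memory and Limitations

A language model with a finite context window and softmax outputs is a finite-order Markov chain with positive transition probabilities. For a stationary chain of this kind, let $\Phi^{(\ell)}$ be the function $\Phi$ for blocks of $\ell$ tokens and the channel $W^\ell$. Put $\Phi_\ell(t)=\Phi^{(\ell)}(\ell t)/\ell$ and $\bar I=\lim_\ell I(X^\ell;Y^\ell)/\ell$.

**Theorem 5.** *For such a model and $b>0$, Theorem 1 holds with $\bar I$ in place of $I(X;Y)$ and $\lim_\ell\Phi_\ell(b+r)$ in place of $\Phi(b+r)$.*

The proof is in Appendix F.

These results are first-order, and the text length required by Theorem 4 is very large. The construction uses the model at both ends and takes exponential time. Insertions and deletions are not covered, and neither is the boundary $b+r=I(X;Y)$. The key-length bound concerns unconditional guarantees, so it does not apply to schemes that are only computationally undetectable.

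## 8 Conclusion

We determined how much key a distortionless, edit-tolerant watermark needs in order to serve exponentially many texts. Hiding a decodable index in each text is optimal, even for zero-bit detection. The converse follows from a sharp relation between dual total correlation and description length, which holds for all distributions on strings.

## References

[1] Y.-S. Huang, C. Tian, and K. Narayanan, "Optimal multi-bit generative watermarking schemes under worst-case false-alarm constraints," arXiv:2604.08759, 2026.

[2] J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers, and T. Goldstein, "A watermark for large language models," *ICML*, 2023.

[3] R. Kuditipudi, J. Thickstun, T. Hashimoto, and P. Liang, "Robust distortion-free watermarks for language models," arXiv:2307.15593, 2023.

[4] M. Christ, S. Gunn, and O. Zamir, "Undetectable watermarks for language models," *COLT*, 2024.

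[5] M. Christ and S. Gunn, "Pseudorandom error-correcting codes," *CRYPTO*, 2024.

[6] H. He, Y. Liu, Z. Wang, Y. Mao, and Y. Bu, "Distributional information embedding: A framework for multi-bit watermarking," *APWDSIT*, 2025.

[7] H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, and Y. Bu, "Fundamental trade-offs in multi-bit watermarking of stochastic processes," arXiv:2605.08826, 2026.

[8] A. Gilani, S. Vithana, C. X. Long, O. Kosut, L. Sankar, and F. P. Calmon, "ArcMark: Distortion-free multi-byte LLM watermark via optimal transport," arXiv:2602.07235, 2026.

[9] X. Li, Z. Gao, X. Feng, J. Jiang, Y. Sui, and J. Hu, "Watermark forensics for generative models: An information-theoretic perspective," arXiv:2607.13003, 2026.

[10] S. Guo, T. Kann, T. Baluta, and M. R. Bloch, "Covert multi-bit LLM watermarking: An information theory and coding approach," arXiv:2605.16709, 2026.

[11] J. Jeon, M. Lee, and S. H. Lim, "On the information-theoretic limits of latent-space watermarking through pretrained generators," arXiv:2609.24377, 2026.

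[12] M. B. Westover and J. A. O'Sullivan, "Achievable rates for pattern recognition," *IEEE Trans. Inf. Theory*, 2008.

[13] E. Tuncel, "Capacity/storage tradeoff in high-dimensional identification systems," *IEEE Trans. Inf. Theory*, 2009.

[14] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, 1978.

[15] T. Austin, "Multi-variate correlation and mixtures of product measures," *Kybernetika*, 2020; arXiv:1809.10272.

[16] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part II: CR capacity," *IEEE Trans. Inf. Theory*, 1998.

[17] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[18] D. Saxton and A. Thomason, "Hypergraph containers," *Invent. Math.*, 2015.

[19] Z. Landau, U. Vazirani, and T. Vidick, "A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians," *Nature Physics*, 2015.

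[20] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[21] K. Krishna, Y. Song, M. Karpinska, J. Wieting, and M. Iyyer, "Paraphrasing evades detectors of AI-generated text, but retrieval is an effective defense," *NeurIPS*, 2023.

[22] M. Goswami, R. Pagh, F. Silvestri, and J. Sivertsen, "Distance sensitive Bloom filters without false negatives," *SODA*, 2017.

[23] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *FOCS*, 2010.

[24] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, 2008.

## Appendix A: Proof of Lemma 1

We combine a pointwise form of the chain-rule proof of Shearer's inequality with the trace argument of Arora, Barak, and Steurer [23].

Let $\Pi_B$ be the orthogonal projection of $\mathbb R^R$ that averages over each large $B$-fiber and vanishes on the small ones. Let $\Gamma=\mathbb E_B\Pi_B$. This matrix is symmetric, positive semidefinite, entrywise nonnegative and substochastic. Put $\eta_1=\eta/5$ and $N_0=e^{\tau-3\eta_1L}$.

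**Claim:** *There is $\delta>0$, depending only on $\eta$ and $q$, such that for large $L$ we have $\|\Gamma\phi\|\le e^{-\delta\sigma L}\|\phi\|$ whenever $\phi$ is supported on a set $E$ with $|E|\le N_0$.*

We may assume that $E$ is nonempty. Let $u_E$ be uniform on $E$, and define

$$
p(y_i|y_{<i})=e^{-\eta_1}u_E(y_i|y_{<i})+(1-e^{-\eta_1})/q,
$$

where $u_E(\cdot|y_{<i})$ is arbitrary for prefixes that do not occur in $E$. The numbers $a_i(y)=-\log p(y_i|y_{<i})$ lie in $[0,c_1]$, where $c_1$ depends only on $\eta$ and $q$. For $y\in E$ their sum is at most $\log|E|+\eta_1L\le\tau-2\eta_1L$.

Call $y\in E$ *light* for $B$ if $\sum_{i\in B\cap I}a_i(y)\le\sigma(\tau-\eta_1L)$. This sum has mean at most $\sigma(\tau-2\eta_1L)$ and variance at most $\sigma Lc_1^2$. By Bernstein's inequality, each $y\in E$ fails to be light with probability at most $e^{-\delta_1\sigma L}$, where $\delta_1=\eta_1^2/(2c_1^2+c_1\eta_1)$.

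Fix the letters outside $B\cap I$. The product $\prod_{i\in B\cap I}p(y_i|y_{<i})$ then sums to one over the letters in $B\cap I$. So a fiber has at most $e^{\sigma(\tau-\eta_1L)}$ light members, which is at most a fraction $e^{-\eta_1\sigma L}$ of a large fiber.

Split $\phi=\phi_B'+\phi_B''$ into its light part and the rest. The Cauchy–Schwarz inequality in each fiber gives $\|\Pi_B\phi_B'\|^2\le e^{-\eta_1\sigma L}\|\phi\|^2$. Also $\mathbb E_B\|\phi_B''\|^2\le e^{-\delta_1\sigma L}\|\phi\|^2$. The claim follows with $\delta=\min(\eta_1,\delta_1)/3$.

**Counting eigenvalues.** Let $\phi\ge0$ have sum at most one. At most $N_0$ of its entries reach $1/N_0$, and the other entries have total squared norm at most $1/N_0$. Hence

$$
\|\Gamma\phi\|\le e^{-\delta\sigma L}\|\phi\|+N_0^{-1/2}.
$$

The vector $\Gamma\phi$ is again nonnegative with sum at most one. Iterating $t=\lceil\log q/(\delta\sigma)\rceil$ times from a coordinate vector $\mathbf 1_y$ gives $\|\Gamma^t\mathbf 1_y\|\le q^{-L}+2N_0^{-1/2}$ for large $L$. Summing the squares over $y$,

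$$
\operatorname{tr}\Gamma^{2t}\le1+8|R|/N_0 .
$$

Set $\varepsilon=\eta_1/(8+8\delta^{-1}\log q)$ and $\lambda_0=e^{-4\varepsilon\sigma L}/4$. Then $\lambda_0^{-2t}\le16^te^{\eta_1L}$. Let $\mathcal V$ be the span of the eigenvectors of $\Gamma$ with eigenvalue above $\lambda_0$. The trace bound gives

$$
\dim\mathcal V\le8\cdot16^te^{4\eta_1L}\big(1+|R|e^{-\tau}\big).
$$

**The net.** Let $h=\mathbb E_Bg_B$ be smooth. Since $g_B=\Pi_Bg_B$, every vector $v$ satisfies

$$
\langle v,h\rangle=\mathbb E_B\langle\Pi_Bv,g_B\rangle\le\sqrt{\langle v,\Gamma v\rangle\,|R|}.
$$

Thus $h$ is within $\sqrt{\lambda_0|R|}$ of $\mathcal V$. Let $\mathcal N$ be a $\sqrt{\lambda_0|R|}$-net of the ball of radius $\sqrt{|R|}$ in $\mathcal V$. It can be chosen with $\log|\mathcal N|\le\dim\mathcal V\cdot\log(3/\sqrt{\lambda_0})$. The last factor is $O(L)$, so both bounds of the lemma hold for large $L$. ∎

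## Appendix B: Proof of Proposition 1

**Choice of $\sigma$.** This step is a pinning argument, as in [15], [24], applied across scales. Let $B_u$ have inclusion probability $u$, and put

$$
\psi(u)=\sum_i\mathbb E\,H\big(Y_i\,\big|\,Y_{B_u^c\setminus\{i\}}\big).
$$

The function $\psi$ is nondecreasing with values in $[0,L\log q]$, and $\frac{d}{du}\mathbb E\,H(Y_{B_u^c})=-\psi(u)$. Therefore

$$
\mathbb E\,\Lambda(Y)-H(Y)=\int_0^\sigma\big(\psi(\sigma)-\psi(u)\big)\,du .
$$

Let $M=\lceil2\log q/(\varepsilon\eta)\rceil$. Some $\sigma\in\{M^{-1},\dots,M^{-M}\}$ has $\psi(\sigma)-\psi(\sigma/M)\le(L\log q)/M$. For this $\sigma$, the integral is at most $2\sigma L(\log q)/M\le\eta s$.

By (5), the negative part of $\Lambda(Y)+\log\nu(Y)$ has mean at most one. Markov's inequality now shows that, with probability at least $1-\eta-o(1)$,

$$
\Lambda(Y)\le-\log\nu(Y)+s. \tag{10}
$$

**Two estimates.** First, let $D$ be the disjoint union of $D_1,\dots,D_d$. With probability at least $1-d/L$,

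$$
\imath_D(Y)\ge\sum_{l}\imath_{D_l}(Y)-d\log L. \tag{11}
$$

Indeed, the chain rule writes $\nu(Y_D|Y_{D^c})$ as a product of $d$ factors. The $l$-th factor is the conditional probability of $Y_{D_l}$ given some of the other letters. Its ratio to $\nu(Y_{D_l}|Y_{D_l^c})$ has mean one, so the ratio exceeds $L$ with probability at most $1/L$.

Second, define $\tau_j(y)=\sigma^{-1}\mathbb E_B\,\imath_{B\cap I_j}(y)\in[0,c|I_j|]$. By (4), adding one position to $B$ changes $\imath_{B\cap I_j}(y)$ by at most $c$. The bounded differences inequality gives, for every $y$ and with probability $1-o(1)$ over $B$,

$$
\imath_{B\cap I_j}(y)\ge\sigma\tau_j(y)-L^{2/3}. \tag{12}
$$

**Properties 2 and 3.** Color the positions independently and uniformly with $1/\sigma$ colors. Each color class has the law of $B$. Applying (11) and (12) to the classes within $I_j$ shows that $\imath_{I_j}(Y)\ge\tau_j(Y)-\lambda$ for all $j$, with probability $1-o(1)$.

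Applying (11) and (12) to $B\cap I_1,\dots,B\cap I_j$ shows that

$$
\imath_{B\cap I_{\le j}}(Y)\ge\sigma\sum_{l\le j}\tau_l(Y)-\lambda
$$

with probability $1-o(1)$ over $(Y,B)$. Hence, outside a set of strings of mass $o(1)$, this inequality holds with probability at least $1-\xi$ over $B$.

**The cells.** Let $\Delta(y)=-\log\nu(y)-\sum_j\tau_j(y)$. Since $H(Y_D|Y_{D^c})\ge\sum_{i\in D}H(Y_i|Y_{-i})$, we have $\mathbb E\,\Delta(Y)\le\mathrm{DTC}(\nu)$.

We always have $\Delta(Y)\ge-cL$. By (11) for the blocks and the bound on $\imath_{I_j}$, we also have $\Delta(Y)\ge-o(L)$ with probability $1-o(1)$. So the positive part of $\Delta(Y)$ has mean at most $\mathrm{DTC}(\nu)+o(L)$. As $\Delta\ge\eta L$,

$$
\Pr\{\Delta(Y)>\Delta\}\le\mathrm{DTC}(\nu)/\Delta+o(1).
$$

Remove from $S$ the strings that violate (10), those that violate the two bounds in the preceding step, and those with $\Delta(y)>\Delta$. Also remove those with $\nu(y)<1/(L|S|)$, which have total mass at most $1/L$. Partition the rest according to $H_0=\lfloor-\log\nu(y)\rfloor$ and $\tau_j=\lfloor\tau_j(y)\rfloor$. These cells have all the stated properties. ∎

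## Appendix C: Proof of Proposition 2

Let $\pi$ be the restriction of $\nu$ to $G$, without normalization. Let $A=\{y:\Lambda(y)\le H_0+2s\}$. Then $G\subseteq A$ for large $L$, and $|A|\le e^{H_0+2s}$ by (5).

**Thinning.** Independently for each $j$, form $V_j\subseteq\mathcal Y^{I_j}$ by including each element independently with probability $p_j=\min(1,e^{-\tau_j+2\lambda})$. For $j\in[0:k]$, put

$$
\Omega_j=\{y:y_{I_l}\in V_l\text{ for all }l>j\},\qquad w_j=\prod_{l>j}p_l,\qquad \pi_j=\pi\,\mathbf 1_{\Omega_j}/w_j .
$$

In particular $\pi_k=\pi$. Let $d_j$ be the $\ell_1$ distance between the marginals of $\pi_{j-1}$ and $\pi_j$ outside $I_j$. At a string $u$ on $I_j^c$, these marginals differ by

$$
\frac{\mathbf 1_{\Omega_j}(u)}{w_j}\sum_{v\in\mathcal Y^{I_j}}\pi(v,u)\Big(\frac{\mathbf 1\{v\in V_j\}}{p_j}-1\Big).
$$

The first factor has mean one and is independent of the sum. The sum vanishes if $p_j=1$. Otherwise it has mean zero, and by Property 2 its variance is at most $\nu(u)^2e^{-\tau_j+\lambda}/p_j=\nu(u)^2e^{-\lambda}$. Hence $\mathbb E\,d_j\le e^{-\lambda/2}$.

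By Markov's inequality, for large $L$ we can fix the sets $V_j$ so that, for all $j$,

$$
d_j\le Le^{-\lambda/2},\qquad \nu(\Omega_j)\le Lw_j,\qquad |A\cap\Omega_j|\le Lw_je^{H_0+2s}. \tag{13}
$$

**The input.** Take $R_0=A\cap\Omega_0$. At step $j$, let $\chi_B(y)$ indicate that the $B$-fiber of $y$ in $R_j^+$ is large. By (4), the functions

$$
h_0(y)=\mathbb E_B\Big[\chi_B(y)\,\frac{-\log\nu(y_{B^c})}{cL}\Big],\qquad
h_{i,a}(y)=\mathbb E_B\Big[\chi_B(y)\,\mathbf 1\{i\in B\}\,\frac{-\log\nu(Y_i=a|y_{B^c})}{c}\Big]
$$

are smooth. Supply their approximations from Lemma 1.

Let $\tilde\Lambda$ be the expression in step 3 of Algorithm 1 evaluated with the exact functions. It is the average over $B$ of $\ell_B(y)$ on large fibers and of $cL$ on small ones. Therefore

$$
\Lambda(y)\le\tilde\Lambda(y)\le\Lambda(y)+cL\Pr_B\{\chi_B(y)=0\}. \tag{14}
$$

Let $E_j=\{y\in R_j^+:|\hat\Lambda(y)-\tilde\Lambda(y)|>1\}$. Lemma 1 and Chebyshev's inequality give $|E_j|\le O(L^2)e^{-4s}|R_j^+|$.

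**Size.** We show by induction that $R_j\subseteq\Omega_j$ and $|R_j|\le2Lw_je^{H_0+2s}$. This holds for $j=0$ by (13). Suppose that it holds for $j-1$. Membership in $\Omega_j$ does not involve block $j$, so $R_j^+\subseteq\Omega_j$. Since $q^{|I_j|}\le e^s$ and $w_{j-1}\le w_j$, for large $L$ we have

$$
|R_j^+|\le2Lw_je^{H_0+3s},\qquad |E_j|\le w_je^{H_0-s/2}. \tag{15}
$$

By (14), $R_j\subseteq(A\cap\Omega_j)\cup E_j$. Together with (13), this completes the induction. Since $w_k=1$, it also gives the required bound on $|R_k|$.

**Input length.** By (6), $w_je^{H_0-(\tau_1+\dots+\tau_j)}\le e^{\Delta+o(L)}$ for every $j\in[0:k]$. Hence $|R_0|\le e^{\Delta+2s+o(L)}$. By (15) and Lemma 1, each of the $k(qL+1)$ net elements is specified by at most $e^{\Delta+\eta L+3s+o(L)}$ bits. As $3s\le3\eta L/4$, the total is at most $e^{\Delta+2\eta L}$ for large $L$.

**Lost mass.** Put $e_j=\pi_j(\mathcal Y^L\setminus R_j)$, so that $e_0=0$. The set $R_j^+$ contains $R_{j-1}$, and membership in it does not involve block $j$. Therefore

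$$
\pi_j(\mathcal Y^L\setminus R_j^+)\le e_{j-1}+d_j .
$$

It remains to bound the mass removed by the filter. By Property 1 and (15), $\pi_j(E_j)\le e^{-s/2}$.

Call $y\in G\cap R_j^+$ *isolated* for $B$ if its fiber is small although the inequality in Property 3 holds. Consider a small fiber, and let $u$ be its common value outside $B\cap I_{\le j}$. It has fewer than $e^{\sigma(\tau_1+\dots+\tau_j)-2\lambda}$ members. So its isolated members have total $\nu$-mass at most $\nu(u)e^{-\lambda}$.

Summing over the fibers and using (13), the strings isolated for a given $B$ have $\pi_j$-mass at most $Le^{-\lambda}$. Hence the strings that are isolated with probability above $\xi$ have $\pi_j$-mass at most $Le^{-\lambda}/\xi$.

Every other $y\in(G\cap R_j^+)\setminus E_j$ has $\Pr_B\{\chi_B(y)=0\}\le2\xi$. For such $y$, Property 1 and (14) give

$$
\hat\Lambda(y)\le(H_0+s+1)+s/2+1\le H_0+2s-1
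$$

for large $L$, so $y\in R_j$. We conclude that

$$
e_j\le e_{j-1}+Le^{-\lambda/2}+Le^{-\lambda}/\xi+e^{-s/2}.
$$

Since $k$ is bounded, $\nu(G\setminus R_k)=e_k\le e^{-\lambda/3}$ for large $L$. ∎

## Appendix D: Proof of Proposition 3

By lower semicontinuity, choose $\delta\in(0,r/4)$ with

$$
K+\delta<b+\Phi(b+r-4\delta). \tag{16}
$$

Let $\mathcal C$ be the family of Theorem 4 for $\Delta=(r-2\delta)L$ and $\eta=\min\{\delta/2,\ b/2,\ \delta/(2r)\}$.

Fix $S$ with $Q^L(S)\le e^{-bL}$. Let $A$ be any set of typical strings with $W^L(S|x)\ge1/L$ on $A$ and $P^L(A)>e^{-KL}$. Put $\mu=P^L(\cdot|A)$ and $\nu=\mu W^L$. All estimates below are uniform in $S$ and $A$.

**A small set carrying $\nu$.** Let $\mathcal T=\{y:|\log Q^L(y)+LH(Q)|\le L^{3/4}\}$. Let $S'$ be the intersection of $\mathcal T$ with the Hamming neighborhood of $S$ of radius $L^{2/3}$.

By the blowing-up lemma [17], if a set has probability at least $1/L$ under a product measure, then this neighborhood has probability $1-o(1)$. Apply this to $W^L(\cdot|x)$ for $x\in A$, and apply Chebyshev's inequality for $\mathcal T$. We obtain $\nu(S')=1-o(1)$.

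Since $Q$ has full support, $Q^L(S')\le e^{-bL+o(L)}$. It follows that

$$
|S'|\le e^{(H(Q)-b)L+o(L)},\qquad D(\nu\|Q^L)\ge bL-o(L). \tag{17}
$$

**Claim:** $\mathrm{DTC}(\nu)\le(r-3\delta)L$ *for large $L$.*

Let $(X_1,\dots,X_L)\sim\mu$, and let $(Y_1,\dots,Y_L)$ be its edited version. Let $\mu_i$ be the conditional law of $X_i$ given $Y_{-i}$. Then $\mu_iW$ is the conditional law of $Y_i$ given $Y_{-i}$, and

$$
\sum_i\mathbb E\,D(\mu_iW\|Q)=D(\nu\|Q^L)+\mathrm{DTC}(\nu). \tag{18}
$$

Let $P(\cdot|y)$ be the single-token posterior under $P$ and $W$. The chain rule, and superadditivity of divergence from a product measure, give

$$
\begin{aligned}
\sum_i\mathbb E\big[D(\mu_i\|P)-D(\mu_iW\|Q)\big]
&=\sum_i\mathbb E\,D\big(\mu_{X_i|Y_1,\dots,Y_L}\,\big\|\,P(\cdot|Y_i)\big)\\
&\le D(\mu\|P^L)-D(\nu\|Q^L)\\
&\le(K-b)L+o(L).
\end{aligned}\tag{19}
$$

Take $i$ uniform on $[1:L]$, and let $U=(i,Y_{-i})$. Then $U-X_i-Y_i$ is a Markov chain. The law of $X_i$ is within $o(1)$ of $P$, because $A$ consists of typical strings. Adding one value of $U$, of probability $o(1)$, makes this law exactly $P$. It changes the averaged divergences by $o(1)$.

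If the claim failed, (17)–(19) would give $I(U;Y)\ge b+r-3\delta-o(1)$ and $I(U;X|Y)\le K-b+o(1)$. This contradicts (16).

**Removing a fixed fraction of $A$.** By the claim, $\mathrm{DTC}(\nu)/\Delta\le1-\delta/r$. Put $\rho=\delta/(5r)$. Theorem 4 applied to $\nu$ and $S'$, together with (17), gives $C\in\mathcal C$ such that, for large $L$,

$$
\nu(C\cap\mathcal T)\ge2\rho,\qquad Q^L(C\cap\mathcal T)\le e^{-bL/3}.
$$

The set $C^*=\{x:W^L(C\cap\mathcal T|x)\ge\rho\}$ is determined by $C$. It satisfies $\mu(C^*)\ge\rho$ and $P^L(C^*)\le e^{-bL/3}/\rho$.

**Iteration.** Start with $A=\{x\text{ typical}:W^L(S|x)\ge1/L\}$. As long as $P^L(A)>e^{-KL}$, replace $A$ by $A\setminus C^*$. The process stops after at most $KL/\rho+1$ rounds. The union $O$ of the sets $C^*$ used has $P^L(O)\le e^{-bL/4}$ for large $L$.

Let $\mathcal O$ consist of all unions obtained in this way as $S$ varies. Then $\log|\mathcal O|\le O(L)\,e^{\Delta+\eta L}\le e^{(r-\delta)L}$. ∎

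## Appendix E: Proof of Theorem 2 for $b=0$

For small $\omega>0$, write $W=W_1W_2$. Here $W_2$ replaces a letter by $y_0$ with probability $\omega$, and

$$
W_1(y|x)=\frac{W(y|x)-\omega\mathbf 1\{y=y_0\}}{1-\omega}.
$$

Let $Q_1=PW_1$, and let $\Phi_{W_1}$ be the function $\Phi$ for $W_1$. By lower semicontinuity, we can fix $\omega$ so that $K<\Phi_{W_1}(r)$ and $Q_1$ has full support.

The operator $W_2:L^2(Q)\to L^2(Q_1)$ preserves constants and means. Since $Q\ge(1-\omega)Q_1$,

$$
\operatorname{Var}_{Q_1}(W_2f)=(1-\omega)^2\operatorname{Var}_{Q_1}(f)\le(1-\omega)\operatorname{Var}_Q(f).
$$

Put $g_z(y)=W_2^L(S_z|y)$. By taking tensor products, $g_z$ is within squared $L^2(Q_1^L)$ distance $(1-\omega)^{aL}$ of the span of the functions that depend on at most $aL$ coordinates. Fix $a>0$ so small that this span has dimension at most $e^{rL/2}$.

Take a $(1-\omega)^{aL/2}$-net of the unit ball of this span, and clip its members to $[0,1]$. This gives a fixed family of $e^{o(n)}$ functions. For each $z$ it contains a function $\hat g_z$ within squared distance $4(1-\omega)^{aL}$ of $g_z$.

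Let $E_z=\{y:|g_z(y)-\hat g_z(y)|>1/L\}$ and $b_1=a\omega/2$. Then $Q_1^L(E_z)\le e^{-b_1L}$ for large $L$, and

$$
W^L(S_z|x)\le(W_1^L\hat g_z)(x)+W_1^L(E_z|x)+1/L .
$$

We evaluate this at $(Z,\mathbf X_J)$ and take expectations. By (3), $I(\hat g_Z;\mathbf X_J)=o(1)$. Pinsker's inequality and (7) then bound the first term by $\mathbb E\,Q^L(S_Z)+o(1)=o(1)$.

For the second term, note that $K<b_1+\Phi_{W_1}(b_1+r)$. So (8) applies to the channel $W_1$ and the sets $E_z$, and it gives the bound $I(Z;\mathbf X_J)/(KL)+o(1)$. ∎

## Appendix F: Proof of Theorem 5

Fix a large $\ell$. We may assume that $\ell$ divides $L$. Otherwise, in the converse we append fewer than $\ell$ model tokens that the decoder ignores. In the construction we draw the last incomplete block directly from the model.

Let $\tilde P$ be the product of the marginals of the $L/\ell$ blocks. Cutting the chain at one point changes a bounded number of conditional probabilities, each of which is bounded away from zero. So there is $c_2>0$, independent of $\ell$, such that the true law and $\tilde P$ agree pointwise within a factor $e^{c_2L/\ell}$. The same holds after applying any channel, both jointly and marginally. The chain mixes geometrically, so the sequence of blocks is typical with probability $1-o(1)$.

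**Converse.** Put $b'=b-2c_2/\ell$. By (7), with probability $1-o(1)$ the set $S_Z$ has measure at most $e^{-b'L}$ under $\tilde PW^L$. Apply Proposition 3 to the block alphabet, with any per-token exponent $K\in(c_2/\ell,\ b'+\Phi_\ell(b'+r))$.

Under the true law, $O_z$ has probability at most $e^{-(b'/4-c_2/\ell)L}=o(1)$, and $A_z$ has probability at most $e^{-(K-c_2/\ell)L}$. Hence (8) holds with $K-c_2/\ell$ in place of $K$. If $b+r>\bar I$, then $K$ can be arbitrarily large when $\ell$ is large, and no scheme exists.

**Achievability.** Run the construction of Section 6 with a blockwise test channel applied to the true law, with per-token mutual informations and $\delta=4c_2/\ell$. The information densities differ by at most $3c_2L/\ell$ from those computed under $\tilde P$. The latter are sums over blocks and obey the law of large numbers under the true law. Thus (9) holds, and this is the only place where Section 6 uses independence of the tokens.

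**The limit.** Let $b+r<\bar I$. The functions $\Phi_\ell$ are convex, and they are bounded by $\log|\mathcal X|$ where finite. For large $\ell$ they are therefore uniformly Lipschitz near $b+r$. The two bounds show that both $\liminf_L\kappa_L^*$ and $\limsup_L\kappa_L^*$ equal

$$
(1-\beta)\big[b+\Phi_\ell(b+r)\big]+O(1/\ell).
$$

Letting $\ell\to\infty$ shows that $\lim_L\kappa_L^*$ and $\lim_\ell\Phi_\ell(b+r)$ exist and satisfy (2). ∎
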